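# A Sharp Lower Bound for One-Parameter Conjugate Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

For a one-parameter exponential family on the nonnegative integers with a conjugate prior, Diaconis, Khare and Saloff-Coste showed that order $\log x$ steps of the Gibbs sampler suffice from the state $x$. We determine how many are needed. For every regular one-parameter natural exponential family with support unbounded above, and a conjugate prior of weight $n_0>0$, the total variation mixing time lies between $\Phi(x)/n_0$ and $(1+1/n_0)\Phi(x)$, asymptotically as $x\to\infty$. Here $\Phi$ is an explicit integral of the marginal distribution. Every constant strictly between the two occurs, and $\Phi$ can grow arbitrarily slowly. The bounds follow from a comparison inequality for reversible, totally positive chains with a linear eigenfunction, and require no variance.

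## 1 Introduction

### 1.1 Background

Diaconis, Khare and Saloff-Coste [5] bound the convergence of two-component Gibbs samplers using one eigenfunction and stochastic monotonicity. Their method reaches every one-parameter exponential family with a conjugate prior, in total variation on the integers and in Wasserstein distance otherwise. Their earlier diagonalizations [4] were confined to families with quadratic variance.

Lower bounds are less complete. Wilson's lemma [15] and its extension [5, Theorem 2.3] need control of the one-step variance of the eigenfunction. The authors of [5] report that this gives no lower bound for their leading example, the Geometric/Beta sampler. The multivariate theory of Khare and Mukherjee [11] treats finite state spaces.

Sharp answers are known for birth and death chains, where mixing is governed by explicit hitting times; see Ding, Lubetzky and Peres [7] and Chen and Saloff-Coste [3]. Gibbs samplers make unbounded jumps, so those formulas do not apply. General cutoff criteria such as [1, 13] concern the abruptness of convergence. Our question is when it happens.

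We show that the eigenfunction, its eigenvalue and the stationary distribution already answer this question. The extra information comes from total positivity, which is used in [5] only to obtain monotonicity.

### 1.2 The setting and a first result

Let $f_\theta(x)=e^{\theta x-M(\theta)}$ be a natural exponential family with respect to a measure $\mu$ on $\mathbb R$ that is not a point mass. Assume it is regular, meaning that the natural parameter space is nonempty and open. Fix $n_0>0$ and $x^*$ in the interior of the convex hull of the support. The conjugate prior has density proportional to $e^{n_0x^*\theta-n_0M(\theta)}$.

From $x$, the $x$-chain of the Gibbs sampler draws $\theta$ from the posterior and then $x'$ from $f_\theta$. Its kernel $K$ is reversible with respect to the marginal law $m$. Put
$$T(x,\epsilon)=\min\{\ell:\|K_x^\ell-m\|_{TV}\le\epsilon\}.$$
The mixing time of the bivariate sampler differs from this by at most one step [4, Lemma 2.4]. On the nonnegative integers, [5, Corollary 4.1] gives
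$$\|K_x^\ell-m\|_{TV}\le (x+x^*)(n_0+1)^{-\ell}.\tag{1}$$
With $Z\sim m$, define
$$\Phi(x)=\int_{x^*}^{x}\frac{ds}{\mathbf E[Z-x^*\mid Z>s]},\qquad x\ge x^*.\tag{2}$$

**Theorem 1.1** *Fix $\epsilon\in(0,1)$.*

(a) *For every family and prior as above, with support unbounded above,*
$$\frac1{n_0}\le\liminf_{x\to\infty}\frac{T(x,\epsilon)}{\Phi(x)}\le\limsup_{x\to\infty}\frac{T(x,\epsilon)}{\Phi(x)}\le1+\frac1{n_0}.$$

(b) *Let $n_0>0$ and $1/n_0<c<1+1/n_0$. Let $0=a_0<a_1<\cdots$ be integers with $a_{k+1}\ge2a_k$ and $a_{k+1}/a_k\to\infty$. There is a family supported on $\{a_k\}$, with a conjugate prior of weight $n_0$, for which $T(a_k,\epsilon)\sim c\,\Phi(a_k)$ and $\Phi(a_k)$ is of order $k$.*

Thus (1) gives the right order exactly when $\Phi(x)$ is of order $\log x$. It can be arbitrarily far off. With $a_{k+1}=2^{a_k}$, the mixing time is of the order of the iterated logarithm $\log^*x$.

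Section 2 states nonasymptotic bounds for general chains and derives them from a comparison inequality. Section 3 proves that inequality. Section 4 treats exponential families and proves Theorem 1.1. Section 5 gives a sharp lower bound for log-concave location families.

## 2 Chains with a Linear Eigenfunction

Let $K$ be a Markov kernel on an interval $I$, with density $k(x,y)$ with respect to a $\sigma$-finite measure. Suppose $K$ is reversible with respect to a probability $\pi$ that has finite mean $x^*$ and is not a point mass. We take $I$ inside the closed convex hull of the support of $\pi$. Our hypotheses are as follows.

- **(H1)** $x-x^*$ is an eigenfunction of $K$ with eigenvalue $\lambda\in(0,1)$.
- **(H2)** $k$ is totally positive of order two ($TP_2$): $k(x,y)k(x',y')\ge k(x,y')k(x',y)$ for $x<x'$ and $y<y'$.
- **(H3)** $K\chi$ is convex whenever $\chi$ is convex and Lipschitz.

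Given (H1), total positivity of order three implies both (H2) and (H3); see Lemma 3.1. A chain on a closed subset of the line is extended to an interval by interpolating its rows linearly across the gaps. This preserves the hypotheses.

Define $T$ and $\Phi$ as in Section 1.2, with $Z\sim\pi$. Starting states below $x^*$ are handled by reflection.

### 2.1 Mixing time bounds: main statements

**Theorem 2.1** *Assume (H1)–(H3). Let $x\in I$, $x\ge x^*$ and $\ell\ge1$, and put $t=(1-\lambda)\ell$.*

(a) *If $t\le\lambda\Phi(x)$, then*
$$\|K_x^\ell-\pi\|_{TV}\ge1-6\exp\Big\{-\tfrac13\big(\sqrt{\lambda\Phi(x)}-\sqrt t\big)^2\Big\}.$$

(b) *If $t\ge\Phi(x)$, then*
$$\|K_x^\ell-\pi\|_{TV}\le9\exp\Big\{-\tfrac14\big(\sqrt t-\sqrt{\Phi(x)}\big)^2\Big\}.$$

The factor $\lambda$ in (a) cannot be improved, whichever finitely supported stationary distribution is prescribed.

**Theorem 2.2** *For every $\lambda\in(0,1)$ and every nondegenerate $\pi$ with finite support, there is a kernel satisfying (H1)–(H3) for which*
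$$T(x,\epsilon)\le(1+\epsilon)\frac{\lambda}{1-\lambda}\Phi(x)\quad\text{whenever }\Phi(x)\ge\Phi_0(\lambda,\epsilon).$$
*The threshold $\Phi_0$ does not depend on $\pi$.*

For log-concave $\pi$, the asymptotic lower bound does not need (H3).

**Theorem 2.3** *Assume (H1) and (H2). If $\pi$ is log-concave on $\mathbb R$ or $\mathbb Z$, with support unbounded above, then for every $\epsilon\in(0,1)$,*
$$\liminf_{x\to\infty}\frac{T(x,\epsilon)}{\log x}\ge\frac\lambda{1-\lambda}.$$

*Remarks* 1. Take $x^*=0$ and write $e(s)=\mathbf E[Z\mid Z>s]$. Since $e(s)\ge\max(s,e(0))$, we have $\Phi(x)\le1+\log^+(x/e(0))$. If the support is unbounded above, then $\Phi(\infty)=\infty$. Indeed,
$$\Phi(\infty)-\Phi(s)\ge\frac{\mathbf E(Z-s)_+}{\mathbf E[Z;Z>s]}=1-\frac s{e(s)},$$
so a finite limit would force $e(s)\sim s$, and then (2) would diverge.

2. For a sequence of chains satisfying (H1)–(H3), with $\lambda\to1$ and $\Phi(x)\to\infty$, Theorem 2.1 locates a cutoff at $\Phi(x)/(1-\lambda)$. For birth and death chains, the increments of $\Phi/(1-\lambda)$ between neighboring states above $x^*$ are exactly the mean passage times used in [3, 7].

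3. Stochastic monotonicity, the hypothesis of [5], cannot replace (H2). Consider $(1-\delta)K+\delta\pi$, the perturbation in Pak's example [12, Chapter 18]. It is reversible and monotone, and it satisfies (H1) and (H3). Yet its distance from $\pi$ after $\ell$ steps is at most $(1-\delta)^\ell$ from every state.

4. When $\Phi(x)\sim\log x$, the constant $1/\log(1/\lambda)$ given by (1) is better than that of Theorem 2.1(b). Part (b) improves on (1) when $\Phi$ is sufficiently smaller than the logarithm.

### 2.2 A comparison inequality and test functions

Through the end of Section 3, take $x^*=0$ and set $\Phi=0$ on the negative half-line. Write $\gamma=1-\lambda$, $\kappa=\gamma/\lambda$, $\omega=\sup I$, and
$$p(s)=P(Z>s),\qquad v(s)=\mathbf E[Z;Z>s]=-\mathbf E[Z;Z\le s].$$
Thus $\Phi'=p/v\le1/s$ on $(0,\omega)$. Put
$$\langle f,g\rangle=\int fg\,d\pi,\qquad\mathcal D(f,g)=\int_I f'(s)g'(s)v(s)\,ds.$$

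Let $\mathcal C$ be the class of nonnegative, nondecreasing, convex Lipschitz functions. By (H2), $K$ preserves monotonicity. If $\chi$ is $c$-Lipschitz, then $cx\pm\chi$ are nondecreasing, so $K\chi$ is Lipschitz by (H1). Hence (H3) gives $K\mathcal C\subset\mathcal C$. By reversibility, if $X_0$ has density $\chi$ with respect to $\pi$, then $X_\ell$ has density $K^\ell\chi$.

**Proposition 2.1** *Assume (H1) and (H2). Let $\chi\in\mathcal C$, let $s\in[0,\omega]$ be finite, and put $g_s(x)=\min(x,s)$. Then*
$$\gamma\,\mathcal D(g_s,\chi)\le\langle g_s,\chi-K\chi\rangle\le\kappa\,\mathcal D(g_s,K\chi).$$

The proof is in Section 3. For smooth $\pi$, $\mathcal D$ is the Dirichlet form of the diffusion with drift $-x$ and stationary law $\pi$, familiar from Stein's method [14] and from [2]. If $L$ is its generator, the proposition places $K$ between the explicit step $\mathrm{Id}+\gamma L$ and the implicit step $(\mathrm{Id}-\kappa L)^{-1}$. The idea of comparing reversible kernels on an invariant cone appears in Fill and Kahn [8], who use monotone functions.

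For $0\le s<\omega$, put $w(s)=\mathbf E(Z-s)_+$. Let $\pi_s$ be the probability with density $(y-s)_+/w(s)$ with respect to $\pi$. This density belongs to $\mathcal C$.

**Lemma 2.1** *For $0<\eta<1$,*
$$\int e^{\eta(\Phi-\Phi(s))}d\pi_s\le\frac1{1-\eta},\qquad\int(\Phi-\Phi(s))\,d\pi_s\le1.$$
*The same bounds hold for the law of $Z$ given $Z>s$.*

*Proof* Since $w\le v$ and $w'=-p$, we have $e^{\Phi(r)-\Phi(s)}\le w(s)/w(r)$ for $s\le r<\omega$. Also $\pi_s(r,\infty)\le v(r)/w(s)$. The first integral is therefore at most
$$1+\eta\int_s^\omega\Big(\frac{w(s)}{w(r)}\Big)^\eta\frac{p(r)}{w(s)}\,dr=1+\eta\int_0^1z^{-\eta}dz=\frac1{1-\eta}.$$
Letting $\eta\to0$ gives the second bound. The law of $Z$ given $Z>s$ is stochastically smaller than $\pi_s$. □

For $0<|\eta|<1$, define
$$\rho_\eta(s)=\frac{\mathbf E[e^{\eta\Phi(Z)};Z>s]}{v(s)}\quad(0\le s<\omega),\qquad\rho_\eta(s)=\rho_\eta(0)\quad(s<0).$$
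By Lemma 2.1 and Jensen's inequality, for $0<\eta<1$ we have on $[0,\omega)$
$$\rho_\eta\le\frac{\Phi'e^{\eta\Phi}}{1-\eta},\qquad e^{-\eta}\Phi'e^{-\eta\Phi}\le\rho_{-\eta}\le\Phi'e^{-\eta\Phi}.\tag{3}$$
Our test functions are
$$G_\eta(x)=\int_0^x\rho_\eta(s)\,ds,\qquad F_\eta(x)=\begin{cases}e^{\eta\Phi(x)},&x>0,\\ \rho_\eta(0)\,x,&x\le0.\end{cases}$$

**Lemma 2.2** *Assume (H1) and (H2). If $X_0$ has a density in $\mathcal C$, then*
$$\gamma\,\mathbf EF_\eta(X_0)\le\mathbf EG_\eta(X_0)-\mathbf EG_\eta(X_1)\le\kappa\,\mathbf EF_\eta(X_1).$$

*Proof* Since $\Phi'(y)\le1/y$, the function $e^{\eta\Phi(y)}/y$ decreases on $(0,\omega)$, and it tends to zero if $\omega=\infty$. Now $\rho_\eta(s)$ is its average over $y>s$ with weight $y\,\pi(dy)$. So $\rho_\eta$ is nonincreasing, with limit zero if $\omega=\infty$. Hence $G_\eta=\int g_s\,\sigma(ds)$ for a finite positive measure $\sigma$ on the finite points of $(0,\omega]$.

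By construction, $\pi(F_\eta)=0$ and $\mathbf E[F_\eta(Z);Z>s]=\rho_\eta(s)v(s)$ for all $s<\omega$. Tonelli's theorem gives $\mathcal D(G_\eta,f)=\langle F_\eta,f\rangle$ for every nonnegative, nondecreasing Lipschitz $f$.

Now integrate Proposition 2.1 against $\sigma$. The integrals converge absolutely. On the negative half-line, $\chi$ and $K\chi$ are bounded. On the positive half-line they grow at most linearly, $F_\eta$ and $G_\eta$ are $O(e^{|\eta|\Phi})$ by (3), and $\mathbf E[Z_+e^{|\eta|\Phi(Z)}]<\infty$ by Lemma 2.1. □

### 2.3 Proofs of the lower bounds

Fix $0<\eta<\lambda$ and define the positive nonincreasing function
$$\psi(x)=e^{-\eta\Phi(\omega)}+\eta\int_x^\omega\rho_{-\eta}(s)\,ds.$$
By (3), $\psi\ge e^{-\eta}e^{-\eta\Phi}$ on $I$, and $\psi\le e^{-\eta\Phi}$ for $x\ge0$. In particular $F_{-\eta}\le e^\eta\psi$. Since $\psi+\eta G_{-\eta}$ is constant, Lemma 2.2 gives
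$$\mathbf E\psi(X_1)-\mathbf E\psi(X_0)\le\kappa\eta e^\eta\,\mathbf E\psi(X_1).$$
Here $\kappa\eta e^\eta\le\kappa\eta/(1-\eta)<1$. Therefore, whenever $X_0$ has a density in $\mathcal C$,
$$\mathbf E\psi(X_1)\le R\,\mathbf E\psi(X_0),\qquad R=\frac1{1-\kappa\eta e^\eta}\le\exp\Big\{\frac{\kappa\eta}{1-\eta/\lambda}\Big\}.\tag{4}$$
The last bound uses $-\log(1-y)\le y/(1-y)$ and $1+\kappa=1/\lambda$.

*Proof of Theorem 2.1(a)* The claim is trivial unless $\Phi(x)\ge2$ and $t<\lambda\Phi(x)$. Choose $s\ge0$ with $\Phi(s)=\Phi(x)-2$. By Lemma 2.1 and Markov's inequality, $\pi_s(-\infty,x]\ge1/2$.

Hypothesis (H3) allows us to iterate (4) from $\pi_s$. Since $K^\ell\psi$ is positive and nonincreasing,
$$\mathbf E_xe^{-\eta\Phi(X_\ell)}\le e^\eta K^\ell\psi(x)\le2e^\eta\pi_s(K^\ell\psi)\le2e^3R^\ell e^{-\eta\Phi(x)}.$$
Lemma 2.1 also gives $\pi(e^{\eta\Phi/2})\le2$. Apply $\min(a,b)\le a^{1/3}b^{2/3}$ to the densities of $K_x^\ell$ and $\pi$, and then Hölder's inequality:
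$$1-\|K_x^\ell-\pi\|_{TV}\le\big(\mathbf E_xe^{-\eta\Phi(X_\ell)}\big)^{1/3}\pi(e^{\eta\Phi/2})^{2/3}\le2e\big(R^\ell e^{-\eta\Phi(x)}\big)^{1/3}.$$
Take $\eta=\lambda(1-z)$ with $z=\sqrt{t/(\lambda\Phi(x))}$. By (4), $\eta\Phi(x)-\ell\log R\ge\lambda\Phi(x)(1-z)^2$. Since $2e<6$, the claim follows. □

*Proof of Theorem 2.3* Log-concavity gives constants $c,C>0$ with $p(s+u)\le Ce^{-cu}p(s)$ for all large $s$ and all $u\ge0$. Hence $\mathbf E[Z-s\mid Z>s]=O(1)$ and $\Phi(x)=\log x+O(1)$. Moreover $\mathbf E[\Phi(Z)-\Phi(s)\mid Z>s]\to0$. Thus $\rho_{-\eta}\sim\Phi'e^{-\eta\Phi}$ and $\psi\sim e^{-\eta\Phi}$ at infinity.

Fix $\delta\in(0,1)$ and put $s=(1-\delta)x$. As $x\to\infty$,
$$\pi_s(x,\infty)\le\frac{(\delta x+O(1))\,p(x)}{(\delta x/2)\,p(x-\delta x/2)}\to0.$$
A single use of (4), which does not require (H3), gives
$$K\psi(x)\le(1+o(1))\,\pi_s(K\psi)\le(1+o(1))R\,\psi(s)\le(1+o(1))R(1-\delta)^{-\eta}\psi(x).$$
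So for every $R'>R$ and all large $b$, we have $K\psi\le R'\psi$ on $(b,\infty)$. Stopping the supermartingale $(R')^{-\ell}\psi(X_\ell)$ on entry to $(-\infty,b]$ yields
$$P_x(X_\ell\le b)\le(R')^\ell\psi(x)/\psi(b).$$
This tends to zero for $\ell\le c'\log x$ if $c'<\eta/\log R'$. Since $b$ is arbitrarily large, the distance to $\pi$ then tends to one. Finally, $\eta/\log R\to1/\kappa$ as $\eta\to0$. □

### 2.4 Proofs of the upper bounds

*Proof of Theorem 2.1(b)* We may assume $t>\Phi(x)$. We may also assume $x<\omega$, because $K_x^\ell$ is weakly continuous in $x$ and total variation is weakly lower semicontinuous.

First start the chain from $\pi_x$. Let $\chi_\ell\in\mathcal C$ be the density of $X_\ell$, and put $\delta_\ell=\|\pi_xK^\ell-\pi\|_{TV}$. Fix $0<\eta\le1/2$, and write $\eta'=\eta(1-\eta)$ and
$$E_\ell=\mathbf EG_\eta(X_\ell)-\pi(G_\eta),\qquad D_\ell=\mathbf EF_\eta(X_\ell).$$
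Both $G_\eta$ and $F_\eta-\eta'G_\eta$ are nondecreasing, the latter by (3). Their covariances with $\chi_\ell$ under $\pi$ are therefore nonnegative. Together with Lemma 2.1, this gives
$$0\le\eta'E_\ell\le D_\ell,\qquad E_0\le\frac{e^{\eta\Phi(x)}}{\eta(1-\eta)^2}.\tag{5}$$
By Jensen's inequality, $\chi_\ell(0)\le1$. Also $F_\eta\ge1$ on the positive half-line and $F_\eta\le0$ elsewhere. Hence
$$\delta_\ell\le\pi\big((\chi_\ell-\chi_\ell(0))_+\big)\le\langle F_\eta,\chi_\ell-\chi_\ell(0)\rangle=D_\ell.\tag{6}$$

Lemma 2.2 gives $E_\ell-E_{\ell+1}\ge\gamma D_\ell$, so $E_\ell\le e^{-\gamma\eta'\ell}E_0$. Let $j=\lceil1/(\gamma\eta)\rceil$. If $j\le\ell$, sum the same inequality over the times $\ell-j+1,\dots,\ell$. Since $\delta_\ell$ is nonincreasing, we get $\gamma j\delta_\ell\le E_{\ell-j+1}$. Thus
$$\delta_\ell\le\frac{e^{1-\eta}}{(1-\eta)^2}\,e^{\eta\Phi(x)-\eta't}\le7e^{\eta\Phi(x)-\eta't}.$$
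If $j>\ell$, then $\eta t<1$ and the final bound is trivial. Taking $\eta=(t-\Phi(x))/(2t)$ gives
$$\delta_\ell\le7e^{-(t-\Phi(x))^2/(4t)}\le7e^{-(\sqrt t-\sqrt{\Phi(x)})^2/4}.$$

To pass to the starting state $x$, let $\nu$ have density $y_-/v(0)$ with respect to $\pi$. By (H1) and reversibility, $\pi_0K^\ell-\nu K^\ell=\lambda^\ell(\pi_0-\nu)$. For every upper half-line $J$, monotonicity gives
$$\pi(J)\le\pi_0K^\ell(J)\le\nu K^\ell(J)+\lambda^\ell,\qquad K_x^\ell(J)\le\pi_xK^\ell(J)\le\pi(J)+\delta_\ell.$$
The law $\nu K^\ell$ lies below $\pi$ in likelihood ratio order, since its density is nonincreasing. It also lies below $K_x^\ell$, since $K^\ell$ is $TP_2$. Between laws ordered in this way, total variation is attained on a half-line. Therefore
$$\|K_x^\ell-\pi\|_{TV}\le\|K_x^\ell-\nu K^\ell\|_{TV}+\|\nu K^\ell-\pi\|_{TV}\le\delta_\ell+2\lambda^\ell.\tag{7}$$
As $\lambda^\ell\le e^{-t}$, the claim follows. □

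*Proof of Theorem 2.2* Let $y_0<\dots<y_N$ be the support of $\pi$. Define a birth and death generator $L$ by
$$\pi(y_i)L(y_i,y_{i+1})=\pi(y_{i+1})L(y_{i+1},y_i)=\frac{v(y_i)}{y_{i+1}-y_i}.$$
Then $Lx=-x$, and $-\langle g,Lf\rangle=\mathcal D(g,f)$ when $f$ is linear between support points. Put $K=(\mathrm{Id}-\kappa L)^{-1}$. This is a reversible Markov kernel satisfying (H1).

Up to a positive diagonal similarity, $\mathrm{Id}-\kappa L$ is positive definite and tridiagonal, with nonpositive off-diagonal entries. The inverse of such a matrix has all minors nonnegative [9]. By Lemma 3.1, (H2) and (H3) hold.

Since $\mathrm{Id}-K=-\kappa LK$, the second inequality of Lemma 2.2 is now an equality: $E_\ell-E_{\ell+1}=\kappa D_{\ell+1}$. By (5)–(7),
$$\|K_x^\ell-\pi\|_{TV}\le\frac{e^{\eta\Phi(x)}(1+\kappa\eta')^{1-\ell}}{\kappa\eta(1-\eta)^2}+2\lambda^\ell.$$
Fix $\eta$ so small that $(1+\epsilon)\log(1+\kappa\eta')>\kappa\eta$. At $\ell=\lfloor(1+\epsilon)\Phi(x)/\kappa\rfloor$, the right side tends to zero as $\Phi(x)\to\infty$, uniformly in $\pi$. □

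## 3 Total Positivity and Convexity

A kernel is $TP_3$ if all its minors of order at most three are nonnegative. The following facts are standard consequences of the composition formula in Karlin [10].

**Lemma 3.1** (a) *Let $k$ be $TP_2$. Let $f,g\ge0$ grow at most linearly and satisfy $f(y)g(y')\le f(y')g(y)$ for $y<y'$. Then*
$$Kf(x)\,Kg(x')\le Kf(x')\,Kg(x)\quad\text{for }x\le x'.$$

(b) *If $k$ is $TP_3$ and (H1) holds, then (H3) holds.*

*Proof* In (a), the difference of the two sides is an integral of products of nonnegative $2\times2$ determinants. In (b), for $x_1<x_2<x_3$, the determinant with rows $(1,\lambda x_i,K\chi(x_i))$ is the integral of $\det[k(x_i,y_j)]\,\det[1,y_j,\chi(y_j)]$ over $y_1<y_2<y_3$. Both factors are nonnegative when $\chi$ is convex. □

*Proof of Proposition 2.1* Subtracting a constant from $\chi$ changes none of the three terms, so assume $\chi(s)=0$. For $f=\chi$ or $f=K\chi$, Fubini's theorem gives
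$$\mathcal D(g_s,f)=\mathbf E[Z(f(Z)-f(s));Z\le s].$$
The middle term of the proposition is
$$Q=\mathbf E[(Z-s)(\chi-K\chi)(Z);Z\le s].$$
If $s=\omega$, all three terms equal $\gamma\,\mathbf E[Z\chi(Z)]$. Assume from now on that $s<\omega$.

Let $(U,V)$ be two successive states of the stationary chain, and let $S=\{U\le s<V\}$. For affine $f$,
$$\mathbf E[(fK\chi-\chi Kf)(Z);Z\le s]=\mathbf E[f(U)\chi(V)-f(V)\chi(U);S].\tag{8}$$
Indeed, the contribution of $\{U\le s,V\le s\}$ vanishes by reversibility. The terms are integrable because $\chi$ and $K|\chi|$ are bounded to the left of $s$.

Taking $f(x)=s-x$ in (8) gives
$$Q-\gamma\mathcal D(g_s,\chi)=\mathbf E[(s-U)\chi(V)+(V-s)\chi(U);S].$$
The right side is nonnegative because $\chi$ is convex and $\chi(s)=0$. This proves the first inequality.

Taking $f(x)=\lambda s-x$ gives
$$\lambda Q-\gamma\mathcal D(g_s,K\chi)=\mathbf E[(\lambda s-U)\chi(V)+(V-\lambda s)\chi(U);S]-\gamma v(s)K\chi(s).$$
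Put
$$A=\mathbf E[s-U;S],\qquad B=\mathbf E[V-s;S],\qquad C=P(S).$$
By reversibility and (H1), $A+B=\mathbf E[V-U;U\le s]=\gamma v(s)>0$. In particular $C>0$. It remains to prove
$$\mathbf E[(\lambda s-U)\chi(V);S]+\mathbf E[(V-\lambda s)\chi(U);S]\le(A+B)K\chi(s).\tag{9}$$

For $\chi(y)=y-s$, both sides of (9) equal $-\gamma s(A+B)$. We may therefore subtract a supporting line at $s$ and assume that $\chi$ is convex and nonnegative, with $\chi(s)=0$. Then both $\chi(y)$ and $\chi(y)/|y-s|$ are nondecreasing as $y$ moves away from $s$ in either direction.

Let $Y\sim K(s,\cdot)$, and put
$$a=\mathbf E(s-Y)_+,\qquad b=\mathbf E(Y-s)_+,\qquad q=P(Y\le s).$$
By (H1), $a-b=\gamma s$. Also put
$$H_+=\mathbf E[\chi(V);S],\qquad h_+=\mathbf E[\chi(Y);Y>s],$$
$$H_-=\mathbf E[\chi(U);S],\qquad h_-=\mathbf E[\chi(Y);Y\le s].$$

Apply Lemma 3.1(a) at the points $x\le s$ and $x'=s$, to the pairs $(y-s,1)$, $(\chi,1)$ and $(\chi,y-s)$, each multiplied by $\mathbf 1_{y>s}$. Integrating over $x\le s$ against $\pi$ gives
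$$(1-q)B\le Cb,\qquad(1-q)H_+\le Ch_+,\qquad bH_+\le Bh_+.\tag{10}$$
Next apply it at $x=s$ and $x'>s$, to the pairs $(1,s-y)$, $(1,\chi)$ and $(s-y,\chi)$, each multiplied by $\mathbf 1_{y\le s}$. Integrating over $x'>s$ and using reversibility gives
$$qA\le Ca,\qquad qH_-\le Ch_-,\qquad aH_-\le Ah_-.\tag{11}$$
By (H2), conditionally on $S$, the variable $V$ is stochastically increasing in $U$. Chebyshev's association inequality therefore gives
$$\mathbf E[(s-U)\chi(V);S]\le\frac{AH_+}C,\qquad\mathbf E[(V-s)\chi(U);S]\le\frac{BH_-}C.\tag{12}$$

Since $\lambda s=s-a+b$, inequalities (10)–(12) yield
$$\mathbf E[(\lambda s-U)\chi(V);S]\le\Big(\frac AC-a\Big)H_++bH_+\le\frac AC(1-q)H_++Bh_+\le(A+B)h_+,$$
$$\mathbf E[(V-\lambda s)\chi(U);S]\le\Big(\frac BC-b\Big)H_-+aH_-\le\frac BC\,qH_-+Ah_-\le(A+B)h_-.$$
Their sum is (9), because $h_++h_-=K\chi(s)$. □

## 4 Conjugate Exponential Families

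### 4.1 The general bound

Return to the setting of Section 1.2. The posterior mean of $M'(\theta)$ is linear in $x$ [6, Theorem 2]. Consequently $m$ has mean $x^*$, and (H1) holds with $\lambda=1/(n_0+1)$ [5, Proposition 4.1].

The kernel $e^{\theta x}$ is totally positive of all orders. This property survives multiplication by positive functions of one variable, and it survives composition [10]. Hence the $x$-chain is $TP_3$, and Lemma 3.1 gives the following.

**Corollary 4.1** *Theorem 2.1 holds for the $x$-chain of every regular one-parameter natural exponential family with a conjugate prior, with $\pi=m$ and $\lambda=1/(n_0+1)$.*

Here $\lambda/(1-\lambda)=1/n_0$ and $1/(1-\lambda)=1+1/n_0$. If the support is unbounded above, then $\Phi(x)\to\infty$ by Remark 1. This proves Theorem 1.1(a).

*Remark* If $x$ is the sum of $N$ observations, the prior weight becomes $n_0/N$. The two leading constants then differ by the factor $1+n_0/N$, whatever the family.

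### 4.2 Examples

*Geometric/Beta* Take $f_\theta(j)=\theta(1-\theta)^j$ with a Beta$(\alpha,\beta)$ prior, $\alpha>1$. Then $n_0=\alpha-1$ and $x^*=\beta/(\alpha-1)$. Given $Z\ge j$, the parameter has law Beta$(\alpha,\beta+j)$, so
$$\mathbf E[Z-x^*\mid Z\ge j]=\frac{\alpha j}{\alpha-1},\qquad\Phi(j)=\Big(1-\frac1\alpha\Big)\log j+O(1).$$
Asymptotically, $\alpha^{-1}\log j$ steps are necessary and $\log j$ suffice. This supplies the lower bound missing from [5], including the range $1<\alpha\le2$ where the variance is infinite.

*Beta/Binomial* With $n$ trials and a uniform prior, $m$ is uniform on $\{0,\dots,n\}$ and $\lambda=n/(n+2)$. The conditional mean in (2) is at least $n/4$, so $\Phi\le2$. Hence order $n$ steps suffice. The single-eigenfunction bound of [5] gives order $n\log n$; order $n$ was obtained in [4] from the full spectrum.

*Lacunary families* The next result shows that neither constant in Theorem 1.1(a) can be improved.

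**Theorem 4.1** *Let $(a_k)$ be as in Theorem 1.1(b). Let $0<q<1$ and $\mu=\sum_kq^{-k}\delta_{a_k}$. For all $n_0,x^*>0$ and $\epsilon\in(0,1)$,*
$$\Phi(a_k)\sim(1-q^{n_0})k,\qquad\frac{T(a_k,\epsilon)}{\Phi(a_k)}\longrightarrow\Big(1+\frac1{n_0}\Big)\frac{1-q}{1-q^{n_0+1}}.$$

The limit is continuous in $q$. It tends to $1+1/n_0$ as $q\to0$ and to $1/n_0$ as $q\to1$. Thus Theorem 1.1(b) follows.

*Proof* The natural parameter space is $(-\infty,0)$. For $u>0$ and $b>1$, put
$$N(u)=\sum_jq^{-j}e^{-ua_j},\qquad J_b(y)=\int_0^\infty e^{-u(y+n_0x^*)}N(u)^{-b}\,du.$$
The marginal masses and transition probabilities are
$$m_k\propto q^{-k}J_{n_0+1}(a_k),\qquad K(a_k,\{a_j\})=q^{-j}\frac{J_{n_0+2}(a_k+a_j)}{J_{n_0+1}(a_k)}.$$

For fixed $u>0$, lacunarity gives $q^kN(u/a_k)\to q/(1-q)+e^{-u}$. Let $i\ge0$ be the least integer with $2^i\ge u$. The term with index $\max(k-i,0)$ shows that $q^kN(u/a_k)\ge q^i/e$. This is bounded below by a constant times a negative power of $1+u$, uniformly in $k$. By dominated convergence, if $y_k\ge a_k$ and $y_k/a_k\to1$, then
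$$J_b(y_k)\sim\frac{q^{bk}}{a_k}I_b,\qquad I_b=\int_0^1\Big(\frac q{1-q}+z\Big)^{-b}dz=\frac{(1-q)^{b-1}(q^{1-b}-1)}{b-1}.\tag{13}$$

In particular, $m_k$ is asymptotic to a constant times $q^{n_0k}/a_k$. Therefore
$$\Phi(a_k)-\Phi(a_{k-1})=\frac{(a_k-a_{k-1})\sum_{j\ge k}m_j}{\sum_{j\ge k}(a_j-x^*)m_j}\longrightarrow1-q^{n_0},$$
which proves the first claim.

For fixed $i\ge1$, (13) gives $K(a_k,\{a_{k-i}\})\to q^iI_{n_0+2}/I_{n_0+1}$. Since $J_b$ is decreasing, it also gives the uniform bounds
$$K(a_k,\{a_{k-i}\})\le Cq^i,\qquad K(a_k,\{a_{k+i}\})\le Cq^i\,a_k/a_{k+i}\qquad(k\ge1).$$
So the increments of the index have uniformly bounded second moments. Their mean tends to $-d$ as $k\to\infty$, where
$$d=\frac{q}{(1-q)^2}\frac{I_{n_0+2}}{I_{n_0+1}}=\frac{n_0}{n_0+1}\cdot\frac{1-q^{n_0+1}}{(1-q)(1-q^{n_0})}.$$

Fix $\delta\in(0,1)$. Start from index $k$ and run for $\lfloor(1-\delta)k/d\rfloor$ steps, stopping if the index falls below $\delta k/2$. Before stopping, the drift is $-d+o(1)$ uniformly, and the martingale part has variance $O(k)$. By Doob's inequality, with probability tending to one the chain is not stopped and ends at index $\delta k+o(k)$.

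Since $m$ is fixed, the distance to $m$ at that time tends to one. From such an index, Corollary 4.1 shows that a further $O(\delta k)$ steps bring the distance to $o(1)$. Letting $\delta\to0$ gives $T(a_k,\epsilon)\sim k/d$, which is the second claim. □

## 5 Log-Concave Location Families

Following [5, Section 5], let $X=\theta+\varepsilon$. Here $\varepsilon$ and $\theta$ are independent sums of $r_1$ and $r_2$ copies of one integrable random variable, which is either integer valued or absolutely continuous. The $x$-chain satisfies (H1) with $\lambda=r_2/(r_1+r_2)$. It satisfies (H2) if $\varepsilon$ has a log-concave density [5, Propositions 5.1 and 5.2].

**Corollary 5.1** *Suppose that $\varepsilon$ and $X$ have log-concave densities, and that $X$ is unbounded above. Then for every $\epsilon\in(0,1)$,*
$$\liminf_{x\to\infty}\frac{T(x,\epsilon)}{\log x}\ge\frac{r_2}{r_1}.$$
*For every $r_1$ and $r_2$, the constant is attained with exponential noise.*

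*Proof* The bound is Theorem 2.3. For equality, take Gamma$(1/r_1)$ summands, so that $\varepsilon$ is standard exponential. As in [5, Section 6], the chain can be written $X_\ell=W_\ell X_{\ell-1}+\varepsilon_\ell$, with independent $W_\ell\sim\mathrm{Beta}(r_2/r_1,1)$.

Run a stationary copy from $Z\sim m$ with the same variables, and condition on everything except $\varepsilon_\ell$. Two standard exponential laws shifted by $u$ are within $|u|$ in total variation. Hence
$$\|K_x^\ell-m\|_{TV}\le\mathbf E\min\{1,\,|x-Z|\,W_1\cdots W_\ell\}.$$
Since $\mathbf E\log W_1=-r_1/r_2$, the law of large numbers shows that this tends to zero when $\ell\ge(1+\delta)(r_2/r_1)\log x$, for any fixed $\delta>0$. □

On the integers, [5, Corollary 5.1] gives the upper constant $1/\log(1+r_1/r_2)$, which is less than $r_2/r_1+1/2$. So for the integer-valued families of Corollary 5.1, that bound can be improved by at most $(\tfrac12+o(1))\log x$ steps.
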